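# Exact phase reduction with finite memory for analytic oscillators with strong pulse forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase response function (PRF) approximates the shift that a pulse gives to an oscillator by a function of the phases at which the last few pulses arrived. We show that the description becomes exact if the phases just after the earlier pulses are remembered as well. Consider a real-analytic oscillator of dimension $d$, started on its limit cycle. Let it be driven by identical, analytic, locally invertible pulses that keep it in the basin of the cycle, except for a set of pulse trains of codimension greater than one. Then, for almost every train, each shift after the first $4(d-1)$ is a fixed function of the current phase and the phases at the preceding $3(d-1)$ pulses. This bound does not involve the pulse strength, the pulse rate or the Floquet multipliers. It requires no genericity of the oscillator, and it is attained in every dimension. It drops to $d$ when the shift is sensitive to all amplitude directions, and it carries over to networks with randomly jittered delays. An example shows that the arrival phases alone can leave an error which no length of memory removes.

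---

A self-sustained oscillator, be it a neuron, a chemical reaction or a laser, is most economically described by its phase [1,2]. The effect of an isolated pulse on the phase is given by the phase response curve (PRC). A model built on the PRC has one variable and can be measured without knowing the equations of the oscillator. It is accurate as long as every pulse finds the system near its limit cycle.

Strong or frequent pulses violate this condition. For such pulses, Klinshov, Yanchuk, Stephan and Nekorkin [3] proposed to keep the phase as the only variable and to give it a memory. Their phase response function (PRF) expresses the shift through the phases at which several recent pulses arrived. They computed it for planar oscillators to second order in the pulse strength, and estimated that the memory must cover the relaxation time of the cycle. This leaves open whether a strongly forced oscillator has an exact phase description, and how much memory such a description needs.

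Here we answer both questions for analytic oscillators and almost every pulse train. One change to the PRF is needed: the model must remember the phase after each pulse as well as the phase before it. The memory is then finite, and the model has no error. In dimension $d$ the largest memory that can be required is exactly $3(d-1)$ pulses, however slowly the oscillator relaxes.

Earlier extensions of the PRC either expand in the pulse strength [3,4] or add amplitude variables [5–7]. The closest exact results come from other fields. Embedding theorems recover the state of a system from finitely many observations [8], also under forcing [9] and in an almost sure sense [10], but they require a generic observable. Control theory provides local input–output recursions under a rank condition [11], and finite experiments that determine the final state of a polynomial system [12]. Sontag [13] showed that $2r+1$ random experiments identify $r$ parameters of an analytic system. Our proof borrows the rank argument of [11], the use of chains of ideals from [12], and the elimination of alternatives by random experiments from [13]. The equivalence of states used below follows Moore's theory of automata [14].

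These results do not give our bound. The asymptotic phase is fixed by the oscillator, so it cannot be perturbed into a generic observable. Moreover, general analytic systems obey no such bound. For the scalar system $y\mapsto y/2+s$ with input $s>0$ and output $y \bmod 1$, two states that differ by $2^{n-1}$ give $n$ equal outputs followed by a different one. Oscillators are special because their input is a waiting time, and a long wait contracts each isochron towards a point.

Below we first define the phase models and state the result. We then explain its mechanism and the role of each assumption, and apply it to the Van der Pol oscillator and to networks. The proofs are in the Supplementary materials.

Let $\dot x=f(x)$ be a system on an open subset of $\mathbb R^d$, $d\ge2$, with flow $\psi_t$ and an exponentially stable limit cycle $\gamma$ of period $1$. Its basin $B$ carries the asymptotic phase $\Theta:B\to\mathbb T=\mathbb R/\mathbb Z$, with $\Theta(\psi_tx)=\Theta(x)+t$. A pulse maps $x$ to $K(x)$. It may be an instantaneous kick, or a stimulus of any fixed shape and duration.

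Fix a minimal gap $s_*\ge0$. A *train* of $k$ pulses is specified by the phase $\theta\in\mathbb T$ of the first pulse and the gaps $s_1,\dots,s_{k-1}>s_*$. The states just before the pulses are

$$x_1=\gamma(\theta),\qquad x_{j+1}=\psi_{s_j}K(x_j).$$

"Almost every train" refers to Lebesgue measure in $(\theta,s_1,\dots,s_{k-1})$. Statements about almost every train therefore apply to Poisson input, and to any input whose arrival times have a joint density.

The phases before and after pulse $j$ are $\varphi_j^-=\Theta(x_j)$ and $\varphi_j^+=\Theta(Kx_j)$. We unwrap them by taking each shift in $(-\frac12,\frac12]$ and setting $\varphi_{j+1}^-=\varphi_j^++s_j$. All response functions are understood to be unchanged when the same integer is added to all their arguments. The PRC model and the PRF model of [3] are

$$\varphi_j^+=\varphi_j^-+Z(\varphi_j^-),\tag{1}$$

$$\varphi_j^+=\varphi_j^-+Z_n(\varphi_{j-n+1}^-,\dots,\varphi_j^-).\tag{2}$$

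We consider instead the *phase model with memory $n$*,

$$\varphi_j^+=\varphi_j^-+\Psi(\varphi_{j-n}^-,\varphi_{j-n}^+,\dots,\varphi_{j-1}^-,\varphi_{j-1}^+,\varphi_j^-).\tag{3}$$

The arguments of $\Psi$ amount to a list of phases modulo $1$ together with the gaps between the pulses. We call this list the *window*. It involves no new kind of measurement, since the protocol of [3] already evaluates the phase after every pulse.

Call a subset of a $k$-dimensional manifold *thin* if its $(k-1)$-dimensional Hausdorff measure is zero. A submanifold of codimension two is an example. We make two assumptions.

**(A)** The field $f$ and the map $K$ are real-analytic on $B$, and $\det DK\neq0$.

**(B)** For every $k$, the trains of $k$ pulses that throw the state out of $B$ form a thin set.

Some assumption like (B) is needed, because the phase is undefined outside $B$. It holds if no train leaves the basin. It holds for every oscillator with $K(\gamma)\subset B$ once $s_*$ is large enough. In the plane it holds with $s_*=0$ if only finitely many points of $B$, none of them on $\gamma$, are kicked out of $B$ (Sec. V).

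**Theorem 1.** *Under (A) and (B), there is a Borel function $\Psi$ such that (3), with*

$$n=3(d-1),$$

*holds exactly for every $j>4(d-1)$ and almost every train. Almost every train has a neighborhood on which the shift, modulo $1$, is an analytic function of the window.*

*For every $d\ge2$ there is an oscillator satisfying (A) and (B) for which no model with a shorter memory is exact for almost every train, at any $j>4(d-1)$.*

The first $4(d-1)$ shifts are determined by the whole record of phases, since the oscillator starts on its cycle. The function $\Psi$ need not be continuous everywhere. However, for a random train of a given length with a density, $\Psi$ can be replaced by a smooth function that is exact with probability arbitrarily close to one (Sec. III).

The number $3(d-1)$ arises as follows. Each observed shift is one equation for the $d-1$ hidden amplitudes. After $d-1$ pulses, only countably many essentially different states fit the data. To see how long two of them can remain confused, imagine a long pause, which brings both close to one point of the cycle. The shifts may be insensitive to the amplitudes there, but $d-1$ pulses carry the pair to a place where the sensitivity is maximal. Another $d-1$ pulses then tell the two states apart. Since the responses are analytic in the gaps, the pause need not actually occur: almost every sequence of $2(d-1)$ gaps does the same job.

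This detour is unnecessary if a single pulse already feels all the amplitudes on the cycle:

**(C)** No nonzero vector tangent to the isochron at $\gamma(0)$ is annihilated by all the differentials $d(\Theta\circ K\circ\psi_s)$, $s\ge0$.

In the plane, (C) says that the derivative of the shift with respect to the amplitude does not vanish identically on the cycle. For weak pulses this derivative is, to leading order, the function $\varepsilon F(\varphi)$ of [3]. The resulting statement is much closer to [13] than Theorem 1 is.

**Theorem 2.** *Under (A), (B) and (C), a model (3) with $n=d$ is exact for every $j\ge2d$ and almost every train. The phases at the last $d$ pulses then determine the full state after the last of them. In every dimension there is an oscillator satisfying (A)–(C) for which $n=d-1$ does not suffice.*

The phases $\varphi^+$ cannot be omitted from (3), even if one asks only for an approximation. Consider the oscillator

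$$\dot\varphi=1,\qquad \dot y=-20y,\qquad K(\varphi,y)=(\varphi+y,\;y+0.45).\tag{4}$$

Its shifts lie in $[0,0.27)$, and it has the exact model with memory one

$$\Psi=(\varphi_{j-1}^+-\varphi_{j-1}^-+0.45)\,e^{-20(\varphi_j^--\varphi_{j-1}^+)}.$$

**Proposition.** *Drive (4) with independent gaps uniform on $[0.05,0.1]$ and an independent uniform $\theta$. For every $n$ and every Borel function $Z_n$, the long-run root-mean-square error of the shifts predicted by (2) exceeds $0.02$.*

Thus the fading of memory derived in [3] for weak pulses does not extend to all oscillators and pulses. The obstruction is akin to non-invertibility of nonlinear time series [15].

Neither "almost every" nor analyticity can be dropped from Theorem 1. Take $\dot\varphi=1$, $\dot y=-y$ and $K(\varphi,y)=(\varphi+\beta(\varphi)\tanh y,\;y+1)$, where $\beta\not\equiv0$ and $|\beta|,|\beta'|$ are small. Pulses arriving at zeros of $\beta$ reveal nothing about $y$, although $y$ depends on the pulses before the window. If $\beta$ is analytic and has a zero, no finite memory is exact for all trains. If $\beta$ is smooth and vanishes on an interval, no finite memory is exact for almost all trains. For smooth oscillators the following statement remains true.

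**Theorem 3.** *Let $f$ and $K$ be $C^\infty$. Suppose that a compact set $M$, with $\gamma\subset M\subset B$ and $K(M)\subset B$, satisfies $\psi_sK(M)\subset M$ for all $s>s_*$. Suppose also that the set of states $x_k$ reached by trains has nonempty interior. Let the gaps be independent of each other and of $\theta$, with a common density that is continuous and positive on $(s_*,\infty)$. Then there are $C,c>0$ and, for each $n$, a model (3) that is exact at any given pulse $j>n$ with probability at least $1-Ce^{-cn}$.*

Because Theorem 1 has no genericity assumption, it applies to specific models. The cycle of the Van der Pol oscillator

$$\ddot x-\alpha(1-x^2)\dot x+x=0,\qquad\alpha>0,$$

attracts the whole plane except the origin. The kick $x\mapsto x+\varepsilon$ therefore satisfies (A) and (B) with $s_*=0$, apart from the two values of $\varepsilon$ for which $(-\varepsilon,0)\in\gamma$. For all other $\varepsilon$ and all $\alpha>0$, a memory of three pulses is exact for almost every train. This includes the case $\alpha=0.01$, $\varepsilon=1$ simulated in [3], where the PRF that uses three earlier arrival phases fails. For the four-dimensional Hodgkin–Huxley model with voltage kicks, nine pulses suffice whenever (B) holds.

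In a network the pulse times depend on the state of the receiver. An arbitrarily small jitter makes them typical.

**Corollary.** *Consider a finite network of oscillators, each satisfying (A) and (B) with $s_*=0$ and starting on its cycle. The nodes may differ, but all pulses received by a given node act by the same map. Let pulses be emitted by any measurable causal rule that produces finitely many in finite time. Let each pulse travel with its own independent positive delay that has a density. Then almost surely every node obeys the model of Theorem 1, with a function $\Psi$ that does not depend on the network.*

If emission is triggered by the phase, the network is thus exactly a closed system of phases with finite memory. By Theorem 2, the same is true when emission is triggered by a threshold in the full state, provided the nodes satisfy (C).

In summary, strong forcing does not destroy the phase description of an analytic oscillator that stays in its basin. It adds a memory whose length is bounded by the dimension alone. We have not obtained a closed formula for $\Psi$, which must be measured or computed like the PRC. Strictly periodic forcing and networks without jitter may produce only exceptional trains, and the theorems do not cover them.

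# Supplementary materials

Put $m=d-1$. Sections I–III assume (A) and (B). A train is *admissible* if no pulse throws the state out of $B$, and $\Omega_k$ denotes the open set of admissible trains of $k$ pulses. We use the following standard facts.

1. The phase $\Theta$ is analytic. On a Poincaré section it is, up to sign and a constant, the sum of the deviations of the successive return times from $1$. This series converges uniformly on a complex neighborhood of the fixed point.
2. On a connected manifold, an analytic function vanishes either identically or on a null set. An analytic map from a connected manifold lies in a closed analytic submanifold as soon as it does so on an open set.
3. A closed thin set does not disconnect a connected manifold. Hence $\Omega_k$ is connected.
4. If $E\subset\mathbb R^k\times\mathbb R^l$ is thin, then its section over almost every point of $\mathbb R^k$ is thin in $\mathbb R^l$ [16, 2.10.25].

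Call an open neighborhood $U$ of $\gamma$ *small* if it is forward invariant, $\bar U$ is a compact subset of $B$, and $K(\bar U)\subset B$. By (B) with $k=1$, every neighborhood of $\gamma$ contains a small one. Compact subsets of $B$ are attracted uniformly, so there is $S(U)>s_*$ with

$$\psi_sK(\bar U)\subset U\qquad\text{for all }s>S(U).\tag{S1}$$

## I. The manifold of reachable states

The pulses need not excite all directions. We first isolate those they do excite, and show that $m$ pulses are enough to explore them.

**Lemma 1.** *There is a closed analytic submanifold $V\subset B$ that contains $\gamma$, is invariant under the flow, and has the following properties. Let $D$ be the component of $V\cap K^{-1}(B)$ containing $\gamma$.*

*(a) $K(D)\subset V$, and $x_k\in D$ for every train in $\Omega_k$.*

*(b) Let $k\ge d$, and let a function be analytic on a neighborhood of $\gamma$ in $V$. If it vanishes at $x_k$ for all trains with sufficiently long gaps, then it vanishes near $\gamma$.*

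*Proof.* **Step 1: a chain of ideals.** Let $\mathcal O$ be the ring of germs along $\gamma$ of real-analytic functions on $\mathbb R^d$. By Frisch's theorem [17], the ring of analytic germs along a compact semianalytic subset of $\mathbb R^d$ is Noetherian, so $\mathcal O$ is Noetherian.

Let $I_k$ be the ideal of germs $g$ such that $g(x_k)=0$ for all trains with sufficiently long gaps. If $g$ is analytic on a small $U$, then by (S1) the function $g(x_k)$ is analytic on the connected set $\mathbb T\times(S(U),\infty)^{k-1}$. It follows that $I_k$ is prime, and that

$$g\in I_{k+1}\iff g\circ\psi_s\circ K\in I_k\ \text{ for all }s>S(U).\tag{S2}$$

Let the first gap tend to infinity with a fixed fractional part. Then $x_2$ tends to a point of $\gamma$, which can be prescribed at will. Hence $I_{k+1}\subset I_k$. By (S2), the equality $I_k=I_{k+1}$ implies $I_{k+1}=I_{k+2}$.

The ideal $I_1$ consists of the germs vanishing on $\gamma$. It is generated by the $m$ transverse coordinates of an analytic tubular neighborhood. By Krull's height theorem [18, Thm. 13.5], a chain of primes descending from a prime with $m$ generators in a Noetherian ring has at most $m$ strict inclusions. Therefore

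$$I_d=I_{d+1}=\dots=:I.$$

By (S2), $I$ is preserved by composition with $\psi_s\circ K$ for large $s$. Varying the last gap shows that it is also preserved by composition with $\psi_t$, $t\ge0$, and by differentiation along $f$.

**Step 2: the zero set of $I$ is smooth.** By flow invariance, the dimension $c$ of the space $\{dg(p):g\in I\}$ is the same at all $p\in\gamma$.

Take any $c+1$ elements of $I$, analytic on a small $U$, and a train with gaps longer than $S(U)$. The composition of pulses and flows that takes $x_1\in\gamma$ to $x_k$ is a local diffeomorphism, and it pulls these elements back into $I$. Their differentials at $x_k$ are therefore dependent. So all $(c+1)\times(c+1)$ minors of their Jacobian belong to $I$.

Fix $p\in\gamma$. Choose $g_1,\dots,g_c\in I$ and number the coordinates so that $\det\partial(g_1,\dots,g_c)/\partial(x^1,\dots,x^c)\ne0$ at $p$. Near $p$ the equations $g_1=\dots=g_c=0$ define a manifold $V_p$. The vector fields

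$$L_ig=\det\frac{\partial(g_1,\dots,g_c,g)}{\partial(x^1,\dots,x^c,x^i)},\qquad i=c+1,\dots,d,$$

are tangent to $V_p$ and span its tangent spaces near $p$. We have just shown that $L_iI\subset I$. Since $I\subset I_1$, all derivatives of any $g\in I$ along $V_p$ vanish at $p$. Hence $g$ vanishes on $V_p$ near $p$.

Let $G$ be a finite vector of generators of $I$. Its zero set coincides with $V_p$ near each $p\in\gamma$. So, in some small $U$, this zero set is a closed submanifold $V_0$. After shrinking $U$, the derivative of $G$ along $f$ equals $AG$ for an analytic matrix $A$. An orbit in $U$ therefore either lies in $V_0$ or misses it. Consequently

$$V=\bigcup_{t\ge0}\psi_t^{-1}(V_0)$$

is a closed invariant analytic submanifold of $B$, with $V\cap U=V_0$.

**Step 3: the properties.** For a fixed large $s$, the components of $G\circ\psi_s\circ K$ lie in $I$. So $K$ maps a neighborhood of $\gamma$ in $V$ into $V$, and $K(D)\subset V$ by fact 2.

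The analytic map $x_k:\Omega_k\to B$ takes trains with long gaps into $V$, and hence takes all of $\Omega_k$ into $V$. Its image is connected, lies in $K^{-1}(B)$ and comes arbitrarily close to $\gamma$. Thus it lies in $D$, which proves (a).

For (b), extend the function to a neighborhood of $\gamma$ in $\mathbb R^d$ by the nearest-point projection onto $V$, which is analytic. The extension belongs to $I_k=I$, so it vanishes on $V$ near $\gamma$. ∎

## II. The number of pulses that separates two states

A *continuation* of length $l$ from a state $z\in B$ consists of $l$ gaps, each followed by a pulse. Write $z\sim_qz'$ if $\Theta(z)=\Theta(z')$ and the phases after each of the next $q$ pulses agree for all sufficiently long gaps. Write $z\sim z'$, and call the states *equivalent*, if this holds for all $q$.

Fix a small $U$. The set $V\cap U$ is connected, because it flows within itself towards $\gamma$. Hence it lies in $D$.

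For $l\ge m$, consider the tuples $(x,s_1,\dots,s_{l-1})$ that describe $l$ pulses, the first of which arrives at the state $x\in V$. The tuples for which all $l$ pulses arrive at states in $D$ form an open subset of $V\times(s_*,\infty)^{l-1}$. Let $D_l$ be its component containing

$$\Sigma_l=(V\cap U)\times(S(U),\infty)^{l-1}.$$

Any $l$ consecutive pulses of an admissible train give a point of $D_l$. This follows from Lemma 1(a) and the connectedness of the sets $\Omega_k$.

On $D_l$ let $h_0=\Theta(x)$, and let $h_i$ be the phase after the $i$-th pulse. All differentials below are taken along $V$ at fixed gaps. We have $dh_0\neq0$, since $f$ is tangent to $V$. Let $r$ be the largest integer such that

$$\omega=dh_0\wedge\dots\wedge dh_r\not\equiv0.$$

Then $r\le\dim V-1\le m$, so $\omega$ is defined on $D_m$. We claim that

$$\omega\wedge dh_i=0\quad\text{on }D_l,\qquad 0\le i\le l.\tag{S3}$$

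Advancing by one pulse maps $V\cap U$ into itself by a local diffeomorphism. With the gaps renumbered, it pulls $dh_i$ back to $dh_{i+1}$. So on $\Sigma_l$ any $r+1$ consecutive differentials are independent on a dense open set, while any $r+2$ consecutive ones are dependent everywhere. By induction on $i$, each $dh_i$ lies in the span of $dh_0,\dots,dh_r$ on a dense open subset of $\Sigma_l$. Analyticity gives (S3).

Choose long gaps for which $|\omega|^2$ does not vanish identically on $V\cap U$, and apply Lemma 1(b) to this function of $x$. Together with fact 2, this gives

$$\omega(x_k,s_k,\dots,s_{k+m-2})\ne0\quad\text{for almost every train, if }k\ge d.\tag{S4}$$

**Lemma 2.** *Every point of $D_m$ at which $\omega\ne0$ has a neighborhood $N$ with the following property. If two points of $N$ have the same gaps and the same $h_0,\dots,h_m$, then their states after the $m$-th pulse are equivalent.*

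*Proof.* Complete the gaps and $h_0,\dots,h_r$ to local coordinates on $D_m$. Let $N$ be a small coordinate box with compact closure in $D_m$. The two points are joined in $N$ by a segment on which the gaps and $h_0,\dots,h_r$ are constant.

For $l>m$ and $S'$ large we have $N\times(S',\infty)^{l-m}\subset D_l$. Indeed, join $\bar N$ to $\Sigma_m$ by a path in $D_m$. Over this compact connected set, long further gaps keep all later arrival states in $V\cap U$.

By (S3), every $h_i$ is constant along the segment for all such further gaps. ∎

**Lemma 3.** *If $z,z'\in V$ and $z\sim_{2m}z'$, then $z\sim z'$.*

*Proof.* Take $S\ge S(U)$ such that $\psi_sz,\psi_sz'\in U$ for $s>S$. For either state, the phase after $l$ further pulses is analytic on $(S,\infty)^l$. For $l\le2m$ the two phases agree on this whole set.

By (S4) with $k=m+1$, there is a reference train of $2m$ pulses, with gaps longer than $S$, whose last $m$ pulses give a point of $D_m$ with $\omega\neq0$. Let $\theta$ be its initial phase, and let $N$ be the neighborhood of that point from Lemma 2.

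Choose a first gap $s_0\equiv\theta-\Theta(z)\pmod1$. As $s_0\to\infty$, both $\psi_{s_0}z$ and $\psi_{s_0}z'$ tend to $\gamma(\theta)$. Follow a large such $s_0$ by the gaps of the reference train. Then, for both states, pulses $m+1,\dots,2m$ give a point of $N$. This persists on an open set $W\subset(S,\infty)^{2m}$ of gap vectors.

On $W$ the two points of $N$ have equal $h_0,\dots,h_m$. By Lemma 2, the states after pulse $2m$ are equivalent. Hence, for every $l>2m$, the phases after pulse $l$ agree on $W\times(S,\infty)^{l-2m}$. By analyticity they agree on all of $(S,\infty)^l$. ∎

**Lemma 4.** *Under (C), $z\sim_1z'$ implies $z=z'$.*

*Proof.* By (C), there are $\sigma_1,\dots,\sigma_m\ge0$ such that $\Theta$ and the functions $\Theta\circ K\circ\psi_{\sigma_i}$ are local coordinates at $\gamma(0)$. For large $t\equiv-\Theta(z)\pmod 1$, the points $\psi_tz$ and $\psi_tz'$ lie in this chart and have equal coordinates. The map $\psi_t$ is injective. ∎

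## III. The construction of the exact phase model

Let $q$ be such that $\sim_q$ coincides with $\sim$ on $V$. We may take $q=2m$ always, and $q=1$ under (C). We show that the memory $n=m+q$ is exact for $j\ge d+n$. This gives the upper bounds in Theorems 1 and 2.

**Step 1: from long gaps to arbitrary gaps.** Call a state *regular* if, for every $l$, its inadmissible continuations of length $l$ form a thin set. By (B) and fact 4, almost every train ends in a regular state.

For two regular states, the continuations of a given length that are admissible for both form a connected open set, by fact 3. This set contains all continuations with long gaps. By fact 2, two regular states in $V$ with equal phases satisfy the following alternative.

- If they are equivalent, their phases agree along every continuation admissible for both.
- If they are not, their next $q$ phases all agree only on a null set of continuations.

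**Step 2: countably many candidates.** Let the window begin at pulse $k=j-n\ge d$. Call the part of the train up to pulse $k+m-1$ its *head*, and call $Kx_{k+m-1}$ the end state of the head. For each $k$, fix a Borel set of full measure of heads that satisfy (S4) and have a regular end state. Call these heads *good*.

The *record* of a head is the list of phases, modulo $1$, and gaps of its last $m$ pulses. The set $\{\omega\ne0\}\subset D_m$ is covered by countably many neighborhoods from Lemma 2. Hence the good heads of all lengths that share a given record end in at most countably many equivalence classes.

**Step 3: elimination of the candidates.** Fix a good head with end state $z$. In each class compatible with its record, choose one regular state $z_i$. By Step 1, almost every continuation of length $q+1$ has two properties. It is admissible for $z$ and for all $z_i$. Also, each $z_i\not\sim z$ gives a phase different from that of $z$ within the first $q$ pulses.

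Extend the head by such a continuation. Let another admissible train, of any length and with a good head, have the same window. Its head ends in a regular state $z'$, which is equivalent to some $z_i$. Along our continuation, $z_i$ gives the same phases as $z'$, and for the first $q$ pulses these are the phases of $z$. Therefore $z\sim z_i\sim z'$. By Step 1, the two trains also have the same phase after the last pulse.

**Step 4: the function $\Psi$.** Say that an admissible train with a good head has a *conflict* if another such train has the same window and a different last shift. The trains with a conflict form a countable union of projections of Borel sets, so this set is Lebesgue measurable. By Step 3 and Fubini's theorem it is null.

For each $j\ge d+n$, choose a $\sigma$-compact set of full measure of admissible trains with good heads and no conflict. On the union of these sets over $j$, the last shift is a function $\Psi$ of the window. Its graph, with values taken modulo $1$, is $\sigma$-compact. So $\Psi$, extended by zero, is Borel. This proves (3).

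Under (C), Step 3 gives $z=z'$. The same argument, with the last gap omitted, shows that the state after pulse $k+m$ is a Borel function of the phases at pulses $k,\dots,k+m$.

**Step 5: regularity.** By (S4), near almost every train the gaps and $h_0,\dots,h_r$ are part of a coordinate system on $D_{n+1}$. By (S3), the last phase does not depend on the remaining coordinates. It is therefore locally an analytic function of the window.

Consequently, for a random train of a given length with a density, the law of the window is carried by countably many sets on each of which $\Psi$ agrees modulo $1$ with an analytic function. Finitely many disjoint compact subsets of them carry probability arbitrarily close to one. Gluing the corresponding functions with cutoffs gives the smooth model mentioned after Theorem 1. ∎

## IV. The oscillators with the longest memory

Both examples live on $\mathbb T\times\mathbb R^m$, which is analytically diffeomorphic to an open subset of $\mathbb R^d$. They have $\dot\varphi=1$ and $s_*=0$, and all trains are admissible. We write $t_i$ for the time of pulse $i$.

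We use the following observation. Suppose that the map from trains to the tuples $(x_k,s_k,\dots,s_{j-1})$ is a submersion at some train. Then a model whose window begins at pulse $k$, and which is exact for almost every train, is exact for almost every tuple near the image point.

**Sharpness of Theorem 1.** Take

$$\dot y=-y,\qquad K(\varphi,y)=\left(\varphi+\tfrac14\cos2\pi y_1,\;y_2,\dots,y_m,\;2-2y_1\right).\tag{S5}$$

Let $v_i$ be the value of $y_1$ when pulse $i$ arrives. The shift is $\frac14\cos2\pi v_i$, and

$$v_{i+m}=2(1-v_i)\,e^{t_i-t_{i+m}}.\tag{S6}$$

Fix $j>4m$. A window with memory $3m-1$ begins at pulse $k=j-3m+1$. If $\tilde y$ is the amplitude at pulse $k-m$, the amplitude at pulse $k$ is

$$y_\nu=2e^{t_{k-m+\nu-1}-t_k}-2\tilde y_\nu e^{t_{k-m}-t_k},\qquad\nu=1,\dots,m.$$

First put $\tilde y=0$, and let all gaps from pulse $k-m$ on equal $(\ln2)/m$. Then $v_{j-2m}=1$, and $y$ is a locally invertible function of $s_{k-m},\dots,s_{k-1}$. In an actual train, a long gap before pulse $k-m$ makes $\tilde y$ arbitrarily small. The same $y$ is then attained at nearby gaps, again with an invertible derivative. Varying $\theta$ changes only the phase. Thus the map from trains to tuples is a submersion onto a neighborhood of a tuple with $v_{j-2m}=1$.

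We have $v_{j-2m}=y_me^{t_k-t_{j-2m}}$. Change $y_m$ so that $v_{j-2m}$ is replaced by $2-v_{j-2m}$, keeping the other coordinates and the gaps. This analytic involution fixes our tuple. By (S6), it replaces $v_{j-m}$ by $-v_{j-m}$ and changes no other $v_i$ with $k\le i<j$. So it preserves the window.

With $b=2e^{t_{j-m}-t_j}$, it replaces $v_j=b(1-v_{j-m})$ by $b(1+v_{j-m})$. The last shift changes by

$$-\tfrac12\sin(2\pi b)\sin(2\pi b\,v_{j-m}),$$

which is nonzero almost everywhere. Hence no model with memory $3m-1$ or less is exact for almost every train. ∎

**Sharpness of Theorem 2.** Let $\dot y_\nu=-\nu y_\nu$. Let the pulse add $\frac14\sin(2\pi L\sum_\nu y_\nu)$ to the phase and $1$ to each $y_\nu$. Condition (C) holds because the functions $e^{-\nu s}$ are linearly independent.

A window with memory $m$ begins at pulse $k=j-m$. If the gap before pulse $k-m$ is long, the amplitude at pulse $k$ is $C^1$-close to

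$$y_\nu=\sum_{i=k-m}^{k-1}e^{-\nu(t_k-t_i)}.$$

The Jacobian of this map with respect to $t_{k-m},\dots,t_{k-1}$ is a nonzero multiple of a Vandermonde determinant. So the map from trains to $x_k$ is a submersion onto $\mathbb T$ times a ball, and the ball does not depend on $L$ or $j$.

Restrict the gaps of the window to a small box. Again by the Vandermonde determinant, there is a unique vector $w$ with

$$\sum_\nu w_\nu e^{-\nu(t_i-t_k)}=1/L,\qquad i=k,\dots,j-1.$$

For large $L$ it is much smaller than the ball. Adding $w$ to the amplitude at pulse $k$ preserves the window. The sum $\sum_\nu w_\nu e^{-\nu(t_j-t_k)}$ is a nonconstant analytic function of $t_j$, so the last shift changes almost everywhere. ∎

## V. The planar oscillators and the networks

**Assumption (B) in the plane.** Assume (A), and let $E=\{x\in B:Kx\notin B\}$ be finite and disjoint from $\gamma$.

If the closed immersed curve $K(\gamma)$ is everywhere tangent to $f$, it is a closed orbit in $B$. It then equals $\gamma$, and no train leaves the cycle.

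Otherwise the curve is tangent to $f$ for only finitely many $\theta$. For every other $\theta$ and every $i\ge2$, the map $(\theta,s_1)\mapsto x_i$ has rank two wherever it is defined. There the condition $x_i\in E$ has codimension two. For each exceptional $\theta$, the same condition imposes at least one further regular equation, because $\partial x_i/\partial s_{i-1}=f(x_i)\neq0$. The inadmissible trains therefore lie in countably many submanifolds of codimension two. ∎

**Proof of the Corollary.** To define the dynamics in all cases, let a node that has left its basin stay silent. Label each transmitted pulse by its edge and its serial number on that edge, and let $\delta_a$ be the delay of the pulse with label $a$.

Fix a node and distinct labels $a_1,\dots,a_k$. Consider the event that these are the first $k$ pulses to reach the node, at times $t_1\le\dots\le t_k$. On this event, pulse $a_i$ is emitted before any of $a_i,\dots,a_k$ arrives. Its emission time therefore equals its emission time $e_i$ in a modified network in which $a_i,\dots,a_k$ are never delivered. Thus

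$$t_i=e_i+\delta_{a_i},$$

where $e_i$ does not depend on $\delta_{a_i},\dots,\delta_{a_k}$.

Integrate successively over $\delta_{a_k},\dots,\delta_{a_1}$. This shows that, on our event, $(t_1,\dots,t_k)$ falls into a given Lebesgue null set with probability zero. There are countably many choices of labels and of $k$. Hence the train received by each node is almost surely admissible and avoids the exceptional sets of Theorems 1 and 2. ∎

## VI. The failure of the arrival phases

We prove the Proposition. In (4), the shift at pulse $j$ is the amplitude $y_j$. Put $\Delta_j=\varphi_{j+1}^--\varphi_j^-=y_j+s_j$. Then

$$y_{j+1}=(y_j+0.45)\,e^{20(y_j-\Delta_j)}.$$

At fixed $\Delta_j$, this is an increasing function of $y_j\ge0$. Its derivative is

$$\bigl(1+20(y_j+0.45)\bigr)e^{-20s_j}\ge10\,e^{-20s_j}.$$

Let $\mathsf H$ denote differential entropy. The variable $y_2=0.45\,e^{-20s_1}$ has finite entropy. The map $(y_2,s_2,\dots,s_J)\mapsto(y_2,\Delta_2,\dots,\Delta_J)$ is triangular with unit Jacobian. Replacing $y_2$ by $y_{J+1}$ is then injective, and its Jacobian is the product of the derivatives above. Since $\mathsf H(s_j)=\ln0.05$ and $\mathbb E\,20s_j=3/2$, we get

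$$\mathsf H(y_{J+1},\Delta_2,\dots,\Delta_J)\ge\mathsf H(y_2)+(J-1)\ln\left(\tfrac12e^{-3/2}\right).\tag{S7}$$

The phase $\varphi_2^-\bmod1$ is independent of all the gaps, so conditioning on it does not change the left side. Given this phase, the prediction of (2) at a pulse $j>n$ is a function of $\Delta_2,\dots,\Delta_{j-1}$. Let $\xi_j$ be the error of the prediction. It is independent of $s_j$, and $\Delta_j$ equals the prediction plus $s_j+\xi_j$. A Gaussian maximizes entropy at a given variance, and $s_j$ has variance $1/4800$. Hence

$$\mathsf H(\Delta_j\mid\varphi_2^-\bmod 1,\Delta_2,\dots,\Delta_{j-1})\le\tfrac12\ln\left[2\pi e\left(\tfrac1{4800}+\mathbb E\xi_j^2\right)\right].$$

Expand the left side of (S7) by the chain rule. The terms for $y_{J+1}$ and for $\Delta_j$ with $j\le n$ are nonpositive, since these variables lie in $(0,1)$. Concavity of the logarithm now gives

$$\liminf_{J\to\infty}\frac1J\sum_{j=n+1}^J\mathbb E\xi_j^2\ge\frac1{8\pi e^4}-\frac1{4800}>0.02^2.\qquad∎$$

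## VII. The smooth oscillators

We prove Theorem 3. Let $O\subset M$ be the interior of the set of reached states. The functions $h_i$ of Sec. II are now defined and smooth for all $x\in O$ and all gaps. Their differentials are taken in $x\in\mathbb R^d$.

Choose $l\ge1$, $x^*\in O$ and a vector of gaps $\sigma$ that maximize the rank of $(dh_0,\dots,dh_l)$. Near $(x^*,\sigma)$, complete the gaps and a maximal independent subfamily of $h_0,\dots,h_l$ to coordinates. Let $N$ be a small coordinate box. By maximality, on $N$ every $dh_i$, for any $i$ and any later gaps, lies in the span of that subfamily. As in Lemma 2, two points of $N$ with equal gaps and equal $h_0,\dots,h_l$ give equal phases along every continuation.

The point $x^*$ is the state $x_k$ of some train with initial phase $\theta^*$. For $S,\eta>0$, consider the following pattern:

1. a gap longer than $S$, which ends at a phase within $\eta$ of $\theta^*$;
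2. then $k-1$ gaps within $\eta$ of the gaps of that train;
3. then $l-1$ gaps within $\eta$ of $\sigma$.

The compact set $K(M)$ is attracted to $\gamma$ uniformly. So, for $S$ large and $\eta$ small, the pattern takes every trajectory through $N$. The pattern can be recognized from the phases. Hence two trains with the same window have the same last shift whenever the window contains the pattern. This defines $\Psi$ on such windows. Its graph is $\sigma$-compact, so it extends by zero to a Borel function.

The density of the gaps is bounded below on compact subsets of $(s_*,\infty)$. So, whatever the past, a block of $k+l$ pulses contains the pattern with conditional probability at least some $p>0$. A window with memory $n$ therefore lacks the pattern with probability at most $(1-p)^{\lfloor n/(k+l)\rfloor}$. ∎

## References

[1] A. T. Winfree, *The Geometry of Biological Time*, 2nd ed. (Springer, 2001).

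[2] J. Guckenheimer, J. Math. Biol. **1**, 259 (1975).

[3] V. Klinshov, S. Yanchuk, A. Stephan, and V. Nekorkin, *Phase response function for oscillators with strong forcing or coupling*, arXiv:1703.05611 (2017).

[4] G. P. Krishnan, M. Bazhenov, and A. Pikovsky, *Multi-pulse phase resetting curves*, arXiv:1306.1010 (2013).

[5] A. Guillamon and G. Huguet, SIAM J. Appl. Dyn. Syst. **8**, 1005 (2009).

[6] D. Wilson and B. Ermentrout, J. Math. Biol. **76**, 37 (2018).

[7] R. Cestnik, E. T. K. Mau, and M. Rosenblum, *Inferring oscillator's phase and amplitude response from a scalar signal exploiting test stimulation*, arXiv:2206.09173 (2022).

[8] F. Takens, in Lecture Notes in Mathematics, Vol. 898 (Springer, 1981), p. 366.

[9] J. Stark, D. S. Broomhead, M. E. Davies, and J. Huke, J. Nonlinear Sci. **13**, 519 (2003).

[10] K. Barański, Y. Gutman, and A. Śpiewak, Nonlinearity **33**, 4940 (2020).

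[11] I. J. Leontaritis and S. A. Billings, Int. J. Control **41**, 303 (1985).

[12] E. D. Sontag, SIAM J. Control Optim. **17**, 139 (1979).

[13] E. D. Sontag, *For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification*, J. Nonlinear Sci. **12**, 553 (2002); arXiv:math/0111135.

[14] E. F. Moore, in *Automata Studies* (Princeton University Press, 1956), p. 129.

[15] A. Sorokin, *Non-invertibility criteria in some heteroscedastic models*, arXiv:1104.3318 (2011).

[16] H. Federer, *Geometric Measure Theory* (Springer, 1969).

[17] J. Frisch, Invent. Math. **4**, 118 (1967).

[18] H. Matsumura, *Commutative Ring Theory* (Cambridge University Press, 1986).
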